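\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FA}{\mathcal{F}_A}
\newcommand{\CA}{\mathcal{C}_A}
\newcommand{\spe}{\mathrm{Spec}}
\newcommand{\eoe}{\null\hfill$\diamond$}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\re}{Re}

\title{On the number of fault points of the pseudospectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The pseudospectral boundaries of an $n\times n$ matrix $A$ may lose smoothness at fault points, where the least singular value of $\lambda-A$ is multiple. Boulton and Lancaster showed that a unitarily irreducible $3\times3$ matrix has at most one fault point, and conjectured that the number of essential fault points is finite in every size. We prove that, for any $A$ of size $n\geq3$, the set of pairs $(\lambda,\delta)$ with $\delta>0$ a multiple singular value of $\lambda-A$ has at most $\binom n3$ isolated points. This bound is attained for every $n$. If no two eigenvectors of $A$ are orthogonal, all such pairs are isolated, so there are at most $\binom n3$ fault points. Some of these matrices have at least $n^3/27$. The conjecture itself is false for every $n\geq4$.
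\end{abstract}

\maketitle

\section{Preliminaries}\label{s1}

This paper counts the points at which the pseudospectral boundaries of a matrix $A\in\C^{n\times n}$ can lose smoothness because singular values coalesce. We assume throughout that $n\geq3$.

Write $s_1(\lambda)\geq\dots\geq s_n(\lambda)$ for the singular values of $\lambda-A$. The pseudospectra of $A$ are the sets \cite{tre}
\[
 \spe_\delta A=\{\lambda\in\C: s_n(\lambda)\leq\delta\}.
\]
Wherever $s_n$ is positive and simple, it is real analytic. So, for $\delta>0$, a singular point of $\partial\spe_\delta A$ is either a \emph{stationary point}, where $s_n$ is simple and $\nabla s_n=0$, or a member of the set of \emph{fault points}
\[
 \FA=\{\lambda\in\C:s_n(\lambda)=s_{n-1}(\lambda)\}.
\]
This agrees with the definition in \cite{bl,blp} unless $s_n\equiv s_{n-1}$. The latter is impossible if some eigenvalue has geometric multiplicity one, as will be the case in all our results on $\FA$.

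For each fixed $\delta>0$ the boundary has finitely many singular points, see \cite[Theorem 7]{blp} and \cite[Theorem 3]{bl}. This does not limit the size of $\FA$, which for a normal matrix is a Voronoi diagram. Boulton and Lancaster \cite{bl} therefore distinguish the fault points produced by an orthogonal direct sum from the \emph{essential} ones, which belong to a single block of the Schur form. We need this notion only when $A$ is unitarily irreducible. Every Schur form is then one block, and the essential fault points are the points of $\FA$ lying on the boundary of some pseudospectrum. By \cite[Theorem 11]{bl}, an irreducible $3\times3$ matrix has at most one fault point. That paper ends with the conjecture that a matrix of any size has finitely many essential fault points.

It is convenient to treat all the singular values together.

\begin{definition}
A \emph{crossing} of $A$ is a pair $(\lambda,\delta)\in\C\times(0,\infty)$ such that $\delta$ is a multiple singular value of $\lambda-A$. The set of crossings is denoted by $\CA$. A crossing is \emph{ordinary} if the multiplicity is two and $\CA$ is a real analytic manifold of dimension one near it. Otherwise it is \emph{exceptional}.
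\end{definition}

Sections \ref{s2} and \ref{s3} lead to our main result, Theorem \ref{main}: every matrix has at most $\binom n3$ isolated crossings. The same bound holds for all exceptional crossings if the eigenvalues are simple, and for the whole of $\CA$ if no two eigenvectors are orthogonal. Section \ref{s4} disproves the conjecture for every $n\geq4$, so the last hypothesis cannot be weakened to irreducibility. In Section \ref{s5} we show that $\binom n3$ isolated crossings do occur, and that $\FA$ can be finite with at least $n^3/27$ elements.

Crossings are points of corank at least two on a determinantal surface of degree $n$. For comparison, it is classical that a general symmetric matrix of linear forms on $\PP^3$ has $\binom{n+1}3$ such points. Hels{\o} \cite{hel} shows that a determinantal quartic with only simple singularities has at most eight, unless it is a symmetroid. Our bound for $n=4$ is four. The gain comes from a factorisation along a quadric, which is particular to singular values.

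\section{The singular value surface}\label{s2}

For $\xi=(\xi_0:\xi_1:\xi_2:\xi_3)$ in complex projective space $\PP^3$, put
\[
 L(\xi)=\xi_0AA^*-\xi_1A^*-\xi_2A+\xi_3I,\qquad q(\xi)=\xi_1\xi_2-\xi_0\xi_3.
\]
Let $D$ be the divisor of $\det L$, which has degree $n$, and let $\Sing D$ be the set where $\det L$ vanishes to order at least two. Let $Z$ be the subscheme defined by the entries of the adjugate $\adj L$. Its points are those where $L$ has corank at least two. The order of vanishing of $\det L$ is at least the corank, so $Z\subseteq\Sing D$ as sets.

The conjugation $\xi\mapsto(\bar\xi_0:\bar\xi_2:\bar\xi_1:\bar\xi_3)$ turns $L$ into $L^*$, and hence preserves $D$. We call its fixed points \emph{real}. Those with $\xi_0\neq0$ are
\[
 \xi=(1:\lambda:\bar\lambda:|\lambda|^2-S),\qquad\lambda\in\C,\ S\in\R,
\]
and there $L=(\lambda-A)(\lambda-A)^*-S$ and $q=S$. We identify $(\lambda,\delta)$ with the point having $S=\delta^2$. A multiple root of the characteristic polynomial of a hermitian matrix has an eigenspace of dimension at least two. Therefore
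\begin{equation}\label{real}
 \CA,\ Z\text{ and }\Sing D\text{ have the same real points with }\xi_0\ne0,\ S>0.
\end{equation}

No crossing lies on the smooth quadric $Q=\{q=0\}$. We parametrise $Q$ by $\PP^1\times\PP^1$, setting $\xi=(\lambda_0\mu_0:\lambda_1\mu_0:\lambda_0\mu_1:\lambda_1\mu_1)$. Then
\begin{equation}\label{fact}
 L|_Q=(\lambda_1-\lambda_0A)(\mu_1-\mu_0A^*).
\end{equation}

\begin{lemma}\label{finite}
If no two eigenvectors of $A$ are orthogonal, then $Z$ is finite.
\end{lemma}

\begin{proof}
All eigenspaces of $A$ have dimension one, so each factor in \eqref{fact} has corank at most one. The product can have corank two only if it is a multiple of $(\alpha-A)(\beta-A)^*$, with $\alpha$ and $\beta$ eigenvalues, and
\[
 \ker(\alpha-A)\subseteq\operatorname{ran}(\beta-A)^*=\ker(\beta-A)^\perp.
\]
The hypothesis excludes this, so $Z\cap Q=\varnothing$. But every subvariety of $\PP^3$ of positive dimension meets $Q$.
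\end{proof}

The forms of degree $n-3$ on $\PP^3$ make up a space of dimension $\binom n3$. We shall count crossings by separating them with such forms. The first step produces forms of degree $n-1$.

\begin{lemma}\label{gn}
Let $p$ be an isolated point of $Z$. There is a form $f$ of degree $n-1$ with $f(p)\neq0$ which, near every other point of $\PP^3$, belongs to the ideal generated by the entries of $\adj L$.
\end{lemma}

\begin{proof}
The complex of Gulliksen and Neg{\aa}rd, see \cite{gn} or \cite[Section 2.D]{bv}, is a graded free resolution of the quotient of a polynomial ring by the minors of order $n-1$ of an $n\times n$ matrix of indeterminates. Its ranks are $1,n^2,2n^2-2,n^2,1$ and its maps have degrees $n-1,1,1,n-1$. Substituting $L$ and twisting gives a complex $F_\bullet$ of sheaves on $\PP^3$,
\[
 0\to\OO(-n-1)\to\OO(-2)^{n^2}\to\OO(-1)^{2n^2-2}\to\OO^{n^2}\to\OO(n-1)=F_0,
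\]
whose last map has cokernel $\OO_Z(n-1)$. The resolution is split exact wherever a minor is invertible, and split exactness survives substitution. Thus $F_\bullet$ is exact off $Z$.

We have $H^j(\PP^3,F_j)=0$ for $j=1,2,3,4$. By the hypercohomology spectral sequence, the map $H^0(\PP^3,F_0)\to\mathbb H^0(\PP^3,F_\bullet)$ is onto. Let $U$ be an affine open set meeting $Z$ only at $p$, and let $V=\PP^3\setminus\{p\}$. As $F_\bullet$ is exact on $U\cap V$, the Mayer--Vietoris sequence gives
\[
 \mathbb H^0(\PP^3,F_\bullet)=\mathbb H^0(U,F_\bullet)\oplus\mathbb H^0(V,F_\bullet).
\]
The first summand is $H^0(U,\OO_Z(n-1))$. Take an element $u$ of it with $u(p)\neq0$, and let $f\in H^0(\PP^3,F_0)$ represent $(u,0)$. Applying the morphism $F_\bullet\to\OO_Z(n-1)$, we see that $f(p)\neq0$ and that $f$ vanishes on the scheme $Z\cap V$.
\end{proof}

The factorisation \eqref{fact} now lowers the degree by two.

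\begin{lemma}\label{sep1}
Let $p\notin Q$ be an isolated point of $Z$. There is a form of degree $n-3$ which is non-zero at $p$ and vanishes at all other points of $Z\setminus Q$.
\end{lemma}

\begin{proof}
Take $f$ from Lemma \ref{gn}. Since $p\notin Q$, the polynomial $f(1,\lambda,\mu,\lambda\mu)$ belongs locally, and hence globally, to the ideal of $\C[\lambda,\mu]$ generated by the entries of $\adj[(\lambda-A)(\mu-A^*)]$. So there are finitely many constant matrices $C_{jk}$ such that
\[
 \frac{f(1,\lambda,\mu,\lambda\mu)}{\det(\lambda-A)\det(\mu-A^*)}
 =\sum_{j,k\geq0}\lambda^j\mu^k\tr\big[C_{jk}(\mu-A^*)^{-1}(\lambda-A)^{-1}\big].
\]
Expand both sides for large $|\lambda|$ and $|\mu|$, and keep only the monomials in which both exponents are negative. The left side is unchanged, because its numerator has degree at most $n-1$ in each variable. On the right, $\lambda^j(\lambda-A)^{-1}$ becomes $(\lambda-A)^{-1}A^j$ and $\mu^k(\mu-A^*)^{-1}$ becomes $A^{*k}(\mu-A^*)^{-1}$. Hence $f=\tr(C\adj L)$ on $Q$, where $C=\sum A^jC_{jk}A^{*k}$ is constant. Consequently
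\[
 f-\tr(C\adj L)=qg
\]
for a form $g$ of degree $n-3$. On $Z\setminus Q$ we have $g=f/q$, as required.
\end{proof}

\section{The number of exceptional crossings}\label{s3}

An isolated crossing need not be isolated in $Z$, since it may be a solitary real point of a complex curve. We reach these points by the standard method of separating singularities with multiplier ideals \cite[Chapter 10]{laz}. Let us state the facts that we use.

Let $\pi:Y\to\PP^3$ be a proper birational morphism with $Y$ smooth, and let $E$ be a prime divisor on $Y$. Put $a(E)=1+\ord_EK_{Y/\PP^3}$. The log canonical threshold of $D$ at $p\in D$ is
\[
 c(p)=\min\{a(E)/\ord_ED:\ p\in\pi(E)\},
\]
the minimum being over all such $\pi$ and $E$. It is a rational number in $(0,1]$, and the set $\{c<1\}$ is Zariski closed. A \emph{centre at $p$} is a variety $\pi(E)\ni p$ for which the minimum is attained. For an effective $\mathbb Q$-divisor $\Delta$, the zero set of the multiplier ideal $\mathcal J(\Delta)$ is the union of the $\pi(E)$ with $\ord_E\Delta\geq a(E)$.
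\begin{itemize}
\item[(i)] One centre at $p$, denoted by $W(p)$, is contained in all the others, and it is normal at $p$ \cite[Proposition 1.5 and Theorem 1.6]{kaw}.
\item[(ii)] If $\deg\Delta<m+4$, then $H^1(\PP^3,\mathcal J(\Delta)(m))=0$. This is Nadel's vanishing theorem \cite[Theorem 9.4.8]{laz}.
\item[(iii)] If $G$ is a general member of a linear system and $0<\eta<1$, then $\mathcal J(\Delta+\eta G)=\mathcal J(\Delta)$ off the base locus \cite[Example 9.2.29]{laz}.
\item[(iv)] For $p\in D\cap Q$, the number $c(p)$ is at least the threshold of $D|_Q$ at $p$. This follows from the restriction theorem \cite[Theorem 9.5.1]{laz}.
\end{itemize}

\begin{lemma}\label{sep2}
Let $P\subset D$ be a finite set with $W(p')=\{p'\}$ for all $p'\in P$, and let $p\in P$ maximise $c$ on $P$. There is a form of degree $n-3$ which is non-zero at $p$ and vanishes on $P\setminus\{p\}$.
\end{lemma}

\begin{proof}
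For each $p'\in P$ choose a divisor $E$ with image $\{p'\}$ and $a(E)=c(p')\ord_ED$. Take $k\geq2$ such that the surfaces of degree $k$ through $P$ have no other common point. Take a rational $c'\in(0,c(p))$ with $(c(p)-c')\ord_ED\leq1/k$ for all the chosen $E$. Put $\Delta=c'D+G/k$, where $G$ is a general surface of degree $k$ through $P$. For each chosen $E$,
\[
 \ord_E\Delta\geq c'\ord_ED+1/k\geq c(p)\ord_ED\geq a(E).
\]
So $P$ lies in the subscheme $X$ defined by $\mathcal J(\Delta)$. The ideal $\mathcal J(c'D)$ is trivial near $p$, so $p$ is an isolated point of $X$ by (iii). Finally $\deg\Delta<n+1$, so by (ii) every section of $\OO_X(n-3)$ comes from a form. Choose a section which is non-zero at $p$ and zero on the rest of $X$.
\end{proof}

The next lemma shows that Lemmas \ref{sep1} and \ref{sep2} cover all the crossings to be counted.

\begin{lemma}\label{dich}
Let $p$ be an isolated crossing of any matrix, or an exceptional crossing of a matrix with $n$ distinct eigenvalues. Then $W(p)=\{p\}$ or $p$ is an isolated point of $Z$.
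\end{lemma}

\begin{proof}
We first check that $D$ is reduced near $p$. If the eigenvalues are distinct, \eqref{fact} shows that $D|_Q$ consists of $2n$ distinct lines with normal crossings. Every component of $D$ meets $Q$ in a curve, so $D$ is reduced. In the other case, suppose that $h^2$ divides $\det L$ and $h(p)=0$. As $\det L$ is monic in $\xi_3$, so is $h$, up to a constant. By continuity of roots, $h(1,\lambda,\bar\lambda,|\lambda|^2-S)$ has a root $S$ near that of $p$ for every $\lambda$ near that of $p$. This root is a multiple eigenvalue of $(\lambda-A)(\lambda-A)^*$, so $p$ is not isolated in $\CA$.

Suppose that $W=W(p)$ is a surface. Then it is a component of $D$ and $c(p)=1$. Every component of $D$ through $p$ is now a centre, so $D=W$ near $p$ by (i). A normal surface has isolated singularities, and thus $p$ is isolated in $Z$.

It remains to exclude the case that $W$ is a curve. By (i), it would be smooth at $p$. It lies in $\Sing D$, because $a(E)>\ord_ED$ whenever $\pi(E)$ is a curve along which $D$ is generically smooth. Being unique, $W$ is invariant under conjugation. An antiholomorphic involution of a smooth complex curve which fixes $p$ has a real analytic arc through $p$ as its local fixed set. By \eqref{real} this arc consists of crossings, so $p$ is not an isolated crossing.

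We are left with the case of distinct eigenvalues. By (iv), the closed set $\{c<1\}$ misses $Q$, so it is finite. Since $c\leq c(p)$ all along $W$, we get $c(p)=1$. If $D$ had multiplicity at least three at $p$, blowing up $p$ would give $a(E)=3\leq\ord_ED$, and $\{p\}$ would be a centre. Hence the crossing has multiplicity two. Likewise, blowing up an irreducible curve of $\Sing D$ through $p$ gives a divisor over that curve with $a(E)=2\leq\ord_ED$. The curve is therefore a centre and equals $W$. Thus $\Sing D=W$ near $p$, and $p$ is ordinary by \eqref{real}. This is a contradiction.
\end{proof}

\begin{theorem}\label{main}
Let $A\in\C^{n\times n}$, $n\geq3$.
\begin{itemize}
\item[(a)] $A$ has at most $\binom n3$ isolated crossings.
\item[(b)] If $A$ has $n$ distinct eigenvalues, it has at most $\binom n3$ exceptional crossings. In particular, $\FA$ has at most $\binom n3$ isolated points.
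\item[(c)] If no two eigenvectors of $A$ are orthogonal, it has at most $\binom n3$ crossings. In particular, $\FA$ has at most $\binom n3$ points.
\end{itemize}
In each case, at most $(n-2)^2$ of the crossings counted have the same value of $\delta$.
\end{theorem}

\begin{proof}
Take finitely many of the crossings in (a) or (b), and list them as $p_1,\dots,p_r$. Put first those with $W(p)=\{p\}$, in order of non-decreasing $c(p)$. By Lemma \ref{dich} the others are isolated in $Z$, and all lie in $Z\setminus Q$. Lemmas \ref{sep2} and \ref{sep1} give forms $g_1,\dots,g_r$ of degree $n-3$ with
\[
 g_k(p_k)\neq0,\qquad g_k(p_j)=0\quad(j<k).
\]
These are linearly independent, so $r\leq\binom n3$. If the $p_j$ have a common $\delta$, then the functions $g_k(1,\lambda,\bar\lambda,|\lambda|^2-\delta^2)$ are independent. They have degree at most $n-3$ in each of $\lambda$ and $\bar\lambda$, so $r\leq(n-2)^2$. The count in (c) follows from (a) and Lemma \ref{finite}.

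In (b) and (c) all eigenspaces have dimension one, so $s_n>0$ on $\FA$ and each fault point $\lambda$ gives a crossing $(\lambda,s_n(\lambda))$. If this crossing is ordinary, all nearby crossings involve the same two singular values, and $\lambda$ is not isolated in $\FA$. This proves the assertions on $\FA$.
\end{proof}

\begin{example}\label{normal}
Let $A=\diag[\alpha_1,\dots,\alpha_n]$, with no three $\alpha_j$ on a line and no four on a circle. The crossings are the centres and radii of the circles through two or more eigenvalues. The exceptional ones come from the $\binom n3$ circles through three, so (b) is sharp for crossings. \eoe
\end{example}

Under the hypothesis of (c), the finiteness statement of \cite[Theorem 3]{bl} can be supplemented by bounds covering all $\delta$ at once.

\begin{corollary}
Suppose that no two eigenvectors of $A$ are orthogonal. Apart from stationary points, the curves $\partial\spe_\delta A$, $\delta>0$, have at most $\binom n3$ singular points in total. For all but at most $n^3+\binom n3$ values of $\delta>0$, the boundary is a disjoint union of analytic Jordan curves.
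\end{corollary}

\begin{proof}
By Theorem \ref{main}(c), it suffices to show that stationary points occur for at most $n^3$ values of $\delta$. In the chart $\xi_0=1$ put $d=\det L$ and $S=q$. The derivatives of $d$ at constant $S$ are $(\partial_1+\xi_2\partial_3)d$ and $(\partial_2+\xi_1\partial_3)d$. Like $d$, they have degree at most $n$, so the common zero set of these three polynomials has at most $n^3$ irreducible components \cite[Example 12.3.1]{ful}. A stationary point gives a point of this set with $\partial_Sd\neq0$. The differential of $d$ vanishes along a component through such a point, and hence so does that of $S$. Thus $S$ is constant on the component.
\end{proof}

\section{A line of essential fault points}\label{s4}

For $n=3$, irreducibility alone makes $\FA$ finite \cite[Theorem 11]{bl}. We now show that this is so in no larger size. The mechanism is the degeneracy known in quantum mechanics after Kramers. Call a matrix of even size \emph{quaternionic} if it is made up of $2\times2$ blocks $\left(\begin{smallmatrix}a&b\\-\bar b&\bar a\end{smallmatrix}\right)$. Such a matrix and its adjoint commute with the antiunitary map
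\[
 J(v_1,v_2,v_3,v_4,\dots)=(\bar v_2,-\bar v_1,\bar v_4,-\bar v_3,\dots).
\]
Since $Jv\perp v$, all its singular values are multiple.

\begin{theorem}\label{line}
For every $n\geq4$ there is a unitarily irreducible $A\in\C^{n\times n}$ such that $\R\subseteq\FA$ and every real $x>\|A\|$ is an essential fault point. All its eigenvalues are simple if $n$ is even, and all but one if $n$ is odd.
\end{theorem}

\begin{proof}
Let $m=\lfloor n/2\rfloor$. Take $A$ block upper bidiagonal, with diagonal blocks $B_1,\dots,B_m$ and superdiagonal blocks $R_1,\dots,R_{m-1}$, where
\[
 B_k=\diag[k+i,k-i],\qquad R_k=\begin{pmatrix}1&1\\-1&1\end{pmatrix}.
\]
If $n$ is odd, replace the last of these by
\[
 B_m=\diag[m+i,m-i,m-i],\qquad R_{m-1}=\begin{pmatrix}1&2&2\\2&1&-2\end{pmatrix}.
\]

Let $\Pi$ be an orthogonal projection commuting with $A$. Put $r=n$ for $n$ even and $r=n-2$ for $n$ odd. For $j\leq r$, the span of the coordinate vectors $e_1,\dots,e_j$ is a sum of eigenspaces of $A$, so it is invariant under $\Pi$. Hence $e_1,\dots,e_r$ are eigenvectors of $\Pi$. The non-zero entries of the $R_k$ connect these $r$ indices, so the corresponding eigenvalues agree. Replacing $\Pi$ by $I-\Pi$ if necessary, we may assume that they are zero. For $n$ even this means $\Pi=0$. For $n$ odd, $\Pi=0\oplus\Pi'$ and $R'\Pi'=0$, where $R'$ consists of the last two columns of $R_{m-1}$. As $R'$ is invertible, again $\Pi=0$. Thus $A$ is irreducible.

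Let $x\in\R$. For $n$ even, $A-x$ is quaternionic, so $x\in\FA$. For $n$ odd, multiply the last three rows of $A-x$ by unimodular numbers so that the last diagonal block becomes $\rho I_3$, with $\rho=|m+i-x|$. The rows of $R_{m-1}$ are orthogonal and have length $3$, so $R_{m-1}U=(3I_2\ \ 0)$ for a unitary $U$. Conjugation by $I\oplus U$ now yields $M\oplus[\rho]$, with $M$ quaternionic. The last row of $M$ has length $\rho$, so the least singular value of $M$ is at most $\rho$. Hence $x\in\FA$ in this case too.

Finally, for each unit vector $v$, $\|(x-A)v\|$ is strictly increasing in $x>\|A\|$. So is the minimum $s_n(x)$, and therefore $x\in\partial\spe_{s_n(x)}A$.
\end{proof}

\begin{example}
For $n=4$ the matrix is
\[
 A=\begin{pmatrix}1+i&0&1&1\\0&1-i&-1&1\\0&0&2+i&0\\0&0&0&2-i\end{pmatrix}.
\]
Its eigenvectors $e_1$ and $e_2$ are orthogonal, in agreement with Theorem \ref{main}(c). \eoe
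\end{example}

\section{Symmetric matrices with many fault points}\label{s5}

Among complex symmetric matrices, a double singular value is a phenomenon of codimension two rather than three, see Dieci, Papini and Pugliese \cite{dpp}. This makes them a natural source of isolated crossings. First we check that Theorem \ref{main}(c) applies to most of them.

\begin{lemma}\label{dense}
The matrices with distinct eigenvalues and no two orthogonal eigenvectors form an open dense subset of $\{A\in\C^{n\times n}:A=A^T\}$.
\end{lemma}

\begin{proof}
The symmetric matrices with distinct eigenvalues form the complement of a complex hypersurface, which is open, dense and connected. On this set the product $\prod_{j<k}|v_j^*v_k|^2$, over unit eigenvectors, is real analytic. It remains to see that it is not identically zero. Let $\Omega$ be real and skew-symmetric, with non-zero entries off the diagonal. The symmetric matrix $e^{it\Omega}\diag[1,\dots,n]e^{-it\Omega}$ has eigenvectors with Gram matrix $e^{2it\Omega}$, which has no zero entry for small $t>0$.
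\end{proof}

As in \cite{dpp}, we pass to a real eigenvalue problem. For $A=A^T$, the map
\[
 Tv=(A-\lambda)\bar v
\]
is real linear on $\C^n$ and symmetric for $\langle u,v\rangle=\re u^*v$. We have $T^2=(A-\lambda)(A-\lambda)^*$ and $T(iv)=-iTv$. So the multiplicity of a singular value $\delta>0$ is the real dimension of $\ker(T-\delta)$. If the compression of $T-\delta$ to the orthogonal complement of a real subspace $K$ is invertible, this dimension is the nullity of the Schur complement of $T-\delta$ on $K$.

Below, a solution of a square system of real equations is \emph{regular} if the Jacobian is invertible there. Regular solutions persist under small perturbations by the implicit function theorem.

\begin{theorem}\label{sharp}
For every $n\geq3$ there is a non-empty open set of complex symmetric matrices which have no two orthogonal eigenvectors and exactly $\binom n3$ crossings.
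\end{theorem}

\begin{proof}
Let $A=\diag[\alpha_1,\dots,\alpha_n]+\varepsilon B$, with $\alpha_j$ as in Example \ref{normal} and $B=B^T$. Fix three indices, say $1,2,3$. Let $\lambda_0$ and $\rho$ be the centre and radius of the circle through $\alpha_1,\alpha_2,\alpha_3$, and write $\alpha_j-\lambda_0=\rho\omega_j^2$ for $j\leq3$. Put $\lambda=\lambda_0+\varepsilon z$ and $\delta=\rho+\varepsilon t$.

At $\varepsilon=0$, the kernel $K$ of $T-\delta$ has the orthonormal basis $\omega_je_j$, $j\leq3$. The Schur complement on $K$ is $\varepsilon M$, with $M$ real symmetric and real analytic in $(\varepsilon,B,z,t)$. At $\varepsilon=0$,
\[
 M_{jk}=\re(\bar\omega_j\bar\omega_kB_{jk})\quad(j\neq k),\qquad
 M_{jj}=\re\big(\bar\omega_j^2(B_{jj}-z)\big)-t.
\]
Choose $B$ outside finitely many real hyperplanes, so that the entries off the diagonal are non-zero for every triple of indices. Then $M$ has rank one if
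\[
 M_{11}=\frac{M_{12}M_{13}}{M_{23}},\qquad M_{22}=\frac{M_{12}M_{23}}{M_{13}},\qquad M_{33}=\frac{M_{13}M_{23}}{M_{12}}.
\]
At $\varepsilon=0$ this is a real linear system for $(z,t)$. It is invertible because the three points $\omega_j^2$ are not collinear. Its solution persists for small $\varepsilon>0$ and all nearby $B$, and gives a crossing close to $(\lambda_0,\rho)$.

Different triples have different circles, so an open set of symmetric matrices has at least $\binom n3$ crossings. Lemma \ref{dense} and Theorem \ref{main}(c) complete the proof.
\end{proof}

For large $n$, most of these crossings do not involve $s_n$. To obtain many fault points we perturb double eigenvalues instead. The following lemma, based on the classical description of the nodes of Chebyshev curves (see for example \cite{kp}), supplies the parameters. For $\zeta\notin\R$ put
\[
 \chi_\lambda(s)=(s-\lambda)(s-\bar\lambda)-|\zeta-\lambda|^2.
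\]
The map $\lambda\mapsto\chi_\lambda$ is a real affine bijection from $\C$ onto the monic real quadratics.

\begin{lemma}\label{cheb}
Let $\theta,\alpha_1,\dots,\alpha_N$ be distinct real numbers, $N\ge1$, and define $\lambda_0$ by $\chi_{\lambda_0}(s)=(s-\theta)^2$. For every neighbourhood of $\lambda_0$ there are two functions of the form
\begin{equation}\label{phi}
 \lambda\longmapsto\re\frac{c_0}{\chi_\lambda(\zeta)}+\sum_{j=1}^N\frac{c_j}{\chi_\lambda(\alpha_j)},\qquad c_0\in\C,\ c_1,\dots,c_N\in\R,
\end{equation}
with $\binom{N+1}2$ regular common zeros in that neighbourhood.
\end{lemma}

\begin{proof}
If $\chi_\lambda(s)=(s-a)(s-b)$ with $a<b$, then $(a,b)$ are local coordinates for $\lambda$. In them, \eqref{phi} equals $(R(a)-R(b))/(a-b)$, where for real $s$
\[
 R(s)=\mathrm{const}+\re\frac{c_0}{\zeta-s}+\sum_j\frac{c_j}{\alpha_j-s}.
\]
Let $d=N+2$. By partial fractions, $R$ can be any real polynomial of degree at most $d$ divided by $(s-\zeta)(s-\bar\zeta)\prod(s-\alpha_j)$. So there is exactly one $R$ with a prescribed real Taylor polynomial of degree $d$ at $\theta$, and it depends linearly on that polynomial.

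Let $P_m(\cos\phi)=\cos m\phi$. For $m=d,d-1$ and small $r>0$, let $R_m$ have the Taylor polynomial $r^dP_m((s-\theta)/r)$. Its coefficients stay bounded as $r\to0$, so $r^{-d}R_m(\theta+ru)\to P_m(u)$ in $C^1$ on bounded intervals. It therefore suffices to find $\binom{d-1}2$ regular solutions $u<v$ of
\[
 P_d(u)=P_d(v),\qquad P_{d-1}(u)=P_{d-1}(v).
\]
Put $u=\cos(\phi+\psi)$ and $v=\cos(\phi-\psi)$, so that $P_m(v)-P_m(u)=2\sin m\phi\sin m\psi$. We obtain solutions from
\[
 \phi=\frac{j\pi}d,\qquad\psi=\frac{k\pi}{d-1},\qquad j,k\geq1,\quad j+k\leq d-1.
\]
Here $\phi+\psi<\pi$, and no value of $\phi$ is a value of $\psi$. Hence these $\binom{d-1}2$ solutions are distinct, and $(\phi,\psi)$ are local coordinates at each. They are regular because $\sin d\psi\neq0$ and $\sin(d-1)\phi\neq0$.
\end{proof}

\begin{theorem}\label{many}
Let $1\leq k<n/2$. There is a non-empty open set of complex symmetric matrices which have no two orthogonal eigenvectors and at least $k\binom{n-2k+1}2$ essential fault points. For a suitable $k$ this number is at least $n^3/27$.
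\end{theorem}

\begin{proof}
Put $N=n-2k$, $\alpha_j=-j$ for $1\le j\leq N$, and $\zeta_l=l+i$ for $1\le l\leq k$. Consider
\begin{equation}\label{arrow}
 A=\begin{pmatrix}
 \diag[\alpha_j]&\varepsilon V_1&\cdots&\varepsilon V_k\\
 \varepsilon V_1^T&\zeta_1I_2+\varepsilon^2B_1&&0\\
 \vdots&&\ddots&\\
 \varepsilon V_k^T&0&&\zeta_kI_2+\varepsilon^2B_k
 \end{pmatrix}+\varepsilon^3F,
\end{equation}
where $F$ is any small symmetric matrix. We choose $V_l$ and $B_l$ separately for each $l$, and drop the index. Put $\beta_j=\alpha_j-\zeta$. Let the $j$th row of $V$ be $i\beta_j\tau_j^T$, and let
\[
 B=-\sum_j\beta_j\tau_j\tau_j^T-\frac C{\zeta-\bar\zeta}.
\]
The vectors $\tau_j\in\R^2$ and the symmetric matrix $C\in\C^{2\times2}$ will be fixed below.

Let $\lambda$ be near $l+i/2$, which is the point $\lambda_0$ of Lemma \ref{cheb} for $\theta=l$. Write $\zeta-\lambda=\rho\omega^2$, with $\rho>0$ and $\omega$ unimodular and real analytic in $\lambda$, and put $\delta=\rho+\varepsilon^2t$. At $\varepsilon=0$, $\rho$ is the least singular value and is exactly double. The kernel $K$ of $T-\delta$ then consists of the vectors $\omega h$, $h\in\R^2$, in the block of $\zeta$. The component of $(T-\delta)\omega h$ orthogonal to $K$ is $\varepsilon\bar\omega Vh+O(\varepsilon^2)$, with leading term in the first $N$ coordinates. So the Schur complement on $K$ is $\varepsilon^2M$, with $M$ real analytic in $(\varepsilon,F,\lambda,t)$. At $\varepsilon=0$,
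\[
 h^TMh=\re(\bar\omega^2h^TBh)-t\,h^Th-\sum_j(\tau_j^Th)^2\langle z_j,(T_j-\rho)^{-1}z_j\rangle,
\]
where $z_j=i\bar\omega\beta_j$ and $T_jz=(\beta_j+\rho\omega^2)\bar z$ for $z\in\C$.

Let $u_j=\re(\bar\omega^2\beta_j)$. Then $T_j^2-\rho^2=\chi_\lambda(\alpha_j)=|\beta_j|^2+2\rho u_j$, and
\begin{align*}
 \langle z_j,(T_j+\rho)z_j\rangle
 &=-|\beta_j|^2u_j-\rho(2u_j^2-|\beta_j|^2)+\rho|\beta_j|^2\\
 &=2\rho|\beta_j|^2-u_j\chi_\lambda(\alpha_j).
\end{align*}
The terms in $u_j$ cancel against the sum in $B$. Using $\chi_\lambda(\zeta)=\rho\omega^2(\zeta-\bar\zeta)$, we find that at $\varepsilon=0$
\[
 M=-tI_2-\rho H(\lambda),\qquad
 H(\lambda)=\re\frac C{\chi_\lambda(\zeta)}+\sum_j\frac{2|\beta_j|^2\tau_j\tau_j^T}{\chi_\lambda(\alpha_j)}.
\]
The map $(x,y)\mapsto(x^2-y^2,2xy)$ takes $\R^2$ onto $\R^2$. Hence $C$ and the $\tau_j$ can be chosen so that $H_{11}-H_{22}$ and $2H_{12}$ are the two functions of Lemma \ref{cheb}. The remaining equation $\tr M=0$ determines $t$. Thus $M=0$ has $\binom{N+1}2$ regular solutions $(\lambda,t)$, with distinct $\lambda$. They persist for small $\varepsilon>0$ and $F$, and they are fault points because only $s_n$ and $s_{n-1}$ are close to $\rho$.

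At such a point, replacing $\lambda$ by $\lambda-\eta\omega^2$ adds $\eta$ times the map $v\mapsto\omega^2\bar v$ to $T$. This map is the identity on $K$, so its compression to the nearby space $\ker(T-\delta)$ is positive definite. Hence $s_n$ increases for small $\eta>0$, and $\lambda\in\partial\spe_\delta A$.

For fixed $\varepsilon$, the matrices \eqref{arrow} fill an open set as $F$ varies, and Lemma \ref{dense} applies. A matrix with no two orthogonal eigenvectors is unitarily irreducible, so all $k\binom{N+1}2$ fault points are essential.

For the last assertion take $k=1$ if $n=3,4$. If $n\geq5$, take $k=n/6+\gamma$ with $|\gamma|\leq1/2$. Then
\[
 k\binom{N+1}2=\frac{n^3}{27}-\gamma^2(n-2\gamma)+\frac{kN}2\geq\frac{n^3}{27}-\frac{n+1}4+\frac{n-2}2\geq\frac{n^3}{27}.\qedhere
\]
\end{proof}

For $n=3$ this attains the bound on $\FA$ in Theorem \ref{main}(c). The two constructions can be combined to attain it for $n=4$.

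\begin{example}
Take $n=4$ and $k=1$ in \eqref{arrow}, and add $\varepsilon b$ to the entries $(1,2)$ and $(2,1)$. This does not alter $H$, so three fault points remain. They also survive a small change of the $\tau_j$ ensuring $\tau_1^T\tau_2\neq0$.

At the circle through $\alpha_1,\alpha_2,\zeta$, the first order calculation of Theorem \ref{sharp} gives
\[
 M=\begin{pmatrix}m_1&g&\sigma_1^T\\g&m_2&\sigma_2^T\\\sigma_1&\sigma_2&m_3I_2\end{pmatrix}.
\]
Here $(m_1,m_2,m_3)$ are linear coordinates for $(z,t)$ and $g=\re(\bar\omega_1\bar\omega_2b)$. With $\omega_3$ corresponding to $\zeta$, we have $\sigma_j=i\rho(\omega_j\bar\omega_3-\bar\omega_j\omega_3)\tau_j$, a non-zero real multiple of $\tau_j$. Choose $b$ so that $g=\sigma_1^T\sigma_2$. The Schur complement of $m_3I_2$ then has a regular zero at $m_3=1$, $m_j=\sigma_j^T\sigma_j$. There $M$ is positive semidefinite of rank two, so the resulting crossing is between $s_3$ and $s_4$. By Lemma \ref{dense}, we obtain a matrix with no two orthogonal eigenvectors and four fault points. \eoe
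\end{example}

Among matrices with no two orthogonal eigenvectors, the largest number of crossings is thus exactly $\binom n3$, and the largest number of fault points lies between $n^3/27$ and $\binom n3$. We have not determined the latter for $n\geq5$.

\end{document}
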